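# A NEARLY LINEAR TIME METHOD FOR THE ANALYTIC CENTER OF A NONNEGATIVE SYSTEM WITH COMPONENTWISE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A\in R^{m\times n}$ be nonnegative with no zero column, let $b>0$, and let $N$ be $m+n$ plus the number of nonzeros of $A$. We give a deterministic method that uses $O(N\varepsilon^{-2}\ln^4(N/\varepsilon))$ real operations. It either proves that $\{x\mid Ax=b,\ x\ge0\}$ is empty, or returns the exact analytic center of a polytope whose data differ from $A$ and $b$ by a relative error of at most $\varepsilon$ in every entry. The bound does not depend on the rank, the condition number or the sizes of the entries. The method meets each optimality condition separately, which is stronger than approximating the objective value. It extends to matrices of arbitrary signs and to linear programs, with the variables sought in a given box. For a feasible linear program it returns an exactly optimal primal-dual pair of a nearby program. In these extensions the change in $b$ is measured against $|A|x+|b|$, and small additive changes in the right-hand side and the costs are allowed, at a polylogarithmic price.

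*Mathematics subject classification:* 65K05, 90C05, 90C25.

*Key words:* Analytic center, Ill-conditioning, Componentwise backward error, Linear programming, Nearly linear complexity.

## 1. Introduction

The analytic center of a bounded set $P(A,b)=\{x\in R^n\mid Ax=b,\ x\ge 0\}$ with a positive point is the solution of

$$
\min\ -\sum_{j=1}^n\ln x_j\quad\text{s.t.}\quad Ax=b,\ \ x>0. \tag{1.1}
$$

Wang, Dai and Xu [14] studied this problem for an ill-conditioned matrix and inexact data. Their motivation was the unfolding of neutron spectra, where $A$ consists of nonnegative responses. They combined an infeasible interior point stage of $O((m+n)^2\ln\frac1\varepsilon)$ iterations with a predictor-corrector stage. Each iteration solves a linear system.

If every entry of the data is uncertain by a relative amount $\varepsilon$, a natural goal is the exact center of a polytope that cannot be told apart from the given one. This is componentwise backward error in the sense of Oettli and Prager [13]. We show that this goal can be reached without solving any linear system, in time nearly proportional to the size of the input.

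Throughout, $0<\varepsilon\le 1/10$, and $N$ is $m+n$ plus the number of nonzeros of $A$. An *operation* is an exact arithmetic operation, a comparison, or an evaluation of $\exp$ or $\ln$. Absolute values, inequalities, and products and quotients of vectors are componentwise. The vector of ones is $\mathbf 1$.

**Theorem 1.1.** *Let $A\ge0$ have no zero column and let $b>0$. In $O(N\varepsilon^{-2}\ln^4(N/\varepsilon))$ operations one can either prove that $P(A,b)$ is empty, or compute $x>0$, $A'$ and $b'$ such that*

$$
|A'-A|\le\varepsilon A,\qquad |b'-b|\le\varepsilon b,
$$

*and $x$ is exactly the analytic center of $P(A',b')$. In the second case $\sum_j\xi_j/x_j\le(1+\varepsilon)n$ for every $\xi\in P(A,b)$. A parallel variant needs $O(\varepsilon^{-4}\ln^8(N/\varepsilon))$ rounds, each consisting of a bounded number of sparse matrix-vector products, entrywise operations and sums.*

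If $A$ has a zero column, then $P(A,b)$ is empty or unbounded, so no center is lost by excluding this case.

Theorem 1.1 comes from a result for matrices of arbitrary signs, Theorem 3.1. That result also gives centers of signed systems within a box (Theorem 4.1), proportionally fair allocations (Corollary 4.2), and optimal primal-dual pairs of linear programs in a box (Theorem 4.2). Each of these is exact for nearby data. For signed matrices the change in $b$ is measured against $|A|x+|b|$, and an additive term is allowed.

Nearly linear time methods are known for packing and covering problems [1, 11, 15, 16]. Young [16] solves mixed packing and covering systems to relative accuracy $\varepsilon$ in time $\tilde O(N\varepsilon^{-2})$, where $\tilde O$ hides logarithms. For the objective of (1.1) under packing constraints, see [3, 4, 12]. In particular, Criado, Martínez-Rubio and Pokutta [3] reach an additive gap $g$ in $\tilde O(n/g)$ iterations.

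These results concern feasibility and the objective value, and the last one is nearly linear only when $g$ is nearly proportional to $n$. Such a gap says little about a single coordinate. For $A=I$ and $b=\mathbf 1$, the point $(\frac12,1,\dots,1)$ has gap only $\ln 2$, yet it is the center of no system within relative distance $\frac14$. Auction methods do give a guarantee for each agent, but they rely on a special structure such as linear utilities [5]. High accuracy is available from interior point methods (see [6]), and linear programs can now be solved in strongly polynomial time (see [10]), but these bounds are at least quadratic in the dimension.

To our knowledge, no nearly linear time bound for componentwise backward error has been published for (1.1) or for linear programming, even with nonnegative data. Up to logarithms, our bound equals that of [16] for feasibility alone.

The paper is organized as follows. Section 2 replaces the constraints by a convex penalty into which small residuals can be absorbed. Section 3 gives the algorithm and its analysis. Section 4 treats analytic centers and linear programs, and Section 5 has some concluding remarks. One technical lemma is proved in the appendix.

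## 2. Reformulation

Let $A$ and $b$ now have arbitrary signs, and let $c>0$ and $w>0$. We consider

$$
\min\ c^Tx-\sum_{j=1}^n w_j\ln x_j\quad\text{s.t.}\quad Ax\le b,\ \ x>0. \tag{2.1}
$$

**Definition 2.1.** *A pair $(x,y)$ is a KKT pair of $(A,b,c)$ if*

$$
x>0,\quad y\ge0,\quad Ax\le b,\quad y(b-Ax)=0,\quad x(c+A^Ty)=w .
$$

The weights $w$ will never be perturbed.

**Lemma 2.1.**

1. *If $(x,y)$ is a KKT pair of $(A,b,c)$, $\xi\ge0$ and $A\xi\le b$, then*
$$
\sum_j w_j\xi_j/x_j+c^Tx\le c^T\xi+\mathbf 1^Tw. \tag{2.2}
$$
2. *If $x>0$, $Ax=b$ and $x(A^Ty)=\mathbf 1$ for some $y\in R^m$, then $P(A,b)$ is bounded and $x$ is its analytic center.*

*Proof.* 1. We have $\sum_jw_j\xi_j/x_j=c^T\xi+y^TA\xi$ and $y^TA\xi\le y^Tb=y^TAx=\mathbf 1^Tw-c^Tx$.

2. Every $\xi\in P(A,b)$ satisfies $\sum_j\xi_j/x_j=y^Tb=n$. This gives boundedness, and the inequality of the means gives $\prod_j\xi_j\le\prod_jx_j$. $\square$

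Suppose that a point $x^0>0$ with $Ax^0\le b$ is known. This assumption will be removed in Theorem 3.2. Choose

$$
\Lambda\ge\max\left\{m+n,\ \frac1\varepsilon,\ \frac{\max_j\max\{w_j,c_jx^0_j\}}{\min_j\min\{w_j,c_jx_j^0\}}\right\}. \tag{2.3}
$$

Thus $\Lambda\ge10$, and the entries of $A$ and $b$ do not appear in (2.3).

Write $A=A^+-A^-$ and $b=b^+-b^-$ for the decompositions into positive and negative parts. The constraints become $A^+x+b^-\le A^-x+b^+$. A row whose left side vanishes identically is always satisfied. We set it aside, with multiplier zero and unchanged data. By scaling the columns, the objective and the remaining rows, we may assume that

$$
x^0=\mathbf 1,\qquad 1\le w_j,c_j\le\Lambda,\qquad 0<A^+\mathbf 1+b^-\le A^-\mathbf 1+b^+=\mathbf 1. \tag{2.4}
$$

In particular $|A_{ij}|\le1$. The conclusions of Theorem 3.1 below are invariant under these scalings.

The method keeps *working data*: a matrix $B$ close to $A^+$, a vector $\tilde c$ close to $c$, and two numbers $h_i>0$ and $a_i$ for each row. For $x>0$ define

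$$
p=Bx+b^-,\qquad q=A^-x+b^+,\qquad \sigma_i=\ln\frac{p_i}{q_i},
$$

$$
y_i=\exp\frac{\sigma_i-a_i}{h_i},\qquad z_i=\frac{e^{\sigma_i}y_i}{1+h_i},\qquad
\varphi_i=\frac{h_i}{1+h_i}\,y_ip_i=h_iz_iq_i, \tag{2.5}
$$

and

$$
f(x)=\tilde c^Tx+\sum_i\varphi_i-\sum_jw_j\ln x_j,\qquad
u=\tilde c+B^Ty,\qquad v=\frac wx+(A^-)^Tz .
$$

**Lemma 2.2.** *For fixed working data, $f$ is convex and $\nabla f=u-v$. If $\nabla f(\bar x)\ge0$, then*

$$
f(x)\ge f(\bar x)-\bar x^T\nabla f(\bar x)\quad\text{for all }x>0. \tag{2.6}
$$

*Proof.* The function $\varphi_i$ is a positive multiple of $q_i(p_i/q_i)^{1+1/h_i}$, which is the perspective of a convex power. Since $p_i$ and $q_i$ are affine in $x$, $f$ is convex. Differentiation gives $\partial\varphi_i/\partial p_i=y_i$ and $\partial\varphi_i/\partial q_i=-z_i$. Inequality (2.6) follows from the gradient inequality and $x^T\nabla f(\bar x)\ge0$. $\square$

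We want $u_j/v_j$ to be close to $1$ for every $j$. Descent on a fixed function gives this only on average, because the small residuals of the accurate columns dominate the gap in (2.6). We therefore move those residuals into the data.

Given $x$ and a set $J$ of columns, put $I=\{i\mid y_i\ge\Lambda^{-3}\}$ and

$$
d_j=1\quad(j\in J),\qquad d_j=1+\frac{v_j-u_j}{\tilde c_j+\sum_{i\in I}B_{ij}y_i}\quad(j\notin J). \tag{2.7}
$$

An *absorption* multiplies $\tilde c_j$, and the entries $B_{ij}$ with $i\in I$, by $d_j$. Let $\sigma_i'$ be the resulting value of $\sigma_i$ at $x$. For $i\in I$, the absorption then replaces $h_i$ and $a_i$ by

$$
h_i'=(1+h_i)e^{\sigma_i'-\sigma_i}-1,\qquad a_i'=\sigma_i'-h_i'\ln y_i, \tag{2.8}
$$

where $y_i$ is the old value. Rows outside $I$ are not changed.

**Lemma 2.3.** *Suppose that all $d_j$ and $h_i'$ are positive. Then an absorption preserves $y$ and $z$ at the point $x$. It makes $u_j=v_j$ for $j\notin J$, and it preserves $u_j$ and $v_j$ for $j\in J$.*

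*Proof.* The choice of $a_i'$ preserves $y_i$. The choice of $h_i'$ preserves $z_i/y_i=e^{\sigma_i}/(1+h_i)$. Hence $v$ is unchanged, while $u_j$ changes by $(d_j-1)(\tilde c_j+\sum_{i\in I}B_{ij}y_i)$. $\square$

## 3. The Algorithm and Its Analysis

Several ingredients of the algorithm are known. Multiplicative coordinate moves triggered by a threshold go back to Luby and Nisan [11] and to Awerbuch and Khandekar [2]. Power penalties are used in [4], and lazy updates of the multipliers in [16]. Shifting data to remove small violations is familiar from implementations of the simplex method (cf. [7]), and geometric reduction of a residual is the principle of iterative refinement (see [8]).

The new ingredient is the absorption (2.7)–(2.8). After it, the gap in (2.6) involves only the inaccurate columns. Their total residual can then be halved in a fixed number of steps, however small it already is.

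Set

$$
T=\lceil30\ln\Lambda\rceil,\qquad h=\frac{\varepsilon}{100T},\qquad \tau=\frac h{100T},\qquad \alpha=\frac{\tau h}{24}. \tag{3.1}
$$

Since $T\ge70$ and $\Lambda^5\le e^{T/6}$, we have

$$
\frac{6\Lambda^3}{h\tau}\le 6\cdot10^6\,T^3\Lambda^5<2^T. \tag{3.2}
$$

**Algorithm 3.1. Descent with Absorption**

**Step 0.** Normalize as in (2.4). Set $x=\mathbf 1$, $B=A^+$, $\tilde c=c$, $h_i=h$, $a_i=0$ and $\bar V=+\infty$.

**Step 1.** (Raising) Store the current $p,q,y,z$ as $\hat p,\hat q,\hat y,\hat z$. Maintain $\hat u=\tilde c+B^T\hat y$ and $\hat v=w/x+(A^-)^T\hat z$. While some $j$ has $\hat v_j>e^\tau\hat u_j$, do the following:

- multiply $x_j$ by $e^\alpha$ and update $p$ and $q$;
- *refresh* each row with $p_i>e^\alpha\hat p_i$ or $q_i>e^\alpha\hat q_i$, that is, replace its four stored values by the current ones.

**Step 2.** Compute $u$ and $v$, and set
$$
J=\{j\mid u_j>e^{2\tau}v_j\},\qquad V=\sum_{j\in J}x_j(u_j-v_j).
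$$

**Step 3.** If $V\le\bar V/2$, perform an absorption with the set $J$ and put $\bar V=V$. Then, if $J=\emptyset$, stop.

**Step 4.** (Lowering) Multiply $x_j$ by $e^{-\alpha}$ for all $j\in J$, and go to Step 1.

If $J=\emptyset$ then $V=0$, so the last action of the algorithm is an absorption.

**Lemma 3.1.** *As long as all $d_j$ are positive and all $h_i\ge h/2$, the following statements hold.*

1. *Each move in Step 1 decreases $f$. When Step 1 ends, $v\le e^{2\tau}u$.*
2. *Step 4 decreases $f$ by at least $\alpha V/2$.*
3. *After an absorption, Step 4 is executed at most $4/\alpha$ times before the next absorption.*

*Proof.* By (2.5), a change of at most $2\alpha$ in $\sigma_i$ changes $\ln y_i$ and $\ln z_i$ by at most $2\alpha(1+2/h)\le\tau/4$.

1. When $j$ is selected, all ratios $p_i/\hat p_i$ and $q_i/\hat q_i$ lie in $[1,e^\alpha]$. While $x_j$ is raised they lie in $[1,e^{2\alpha}]$. Take $\hat u_j$ and $\hat v_j$ at the moment of selection. Throughout the move,
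$$
v_j\ge e^{-\tau/4}\hat v_j>e^{3\tau/4}\hat u_j\ge e^{\tau/2}u_j ,
$$
so $f$ decreases. At the end of the step, $v\le e^{\tau/4}\hat v\le e^{5\tau/4}\hat u\le e^{2\tau}u$.

2. Let $x(t)$, $0\le t\le\alpha$, be obtained by multiplying the coordinates in $J$ by $e^{-t}$. Each $\sigma_i$ changes by at most $\alpha$. Hence $\ln(x_ju_j)$ and $\ln(x_jv_j)$ change by at most $\alpha(2+2/h)\le\tau/4$. For $j\in J$ let $\theta=v_j/u_j$ at $t=0$. Then $1-\theta\ge1.9\tau$, and
$$
e^{-\tau/4}-e^{\tau/4}\theta\ge1-\theta-0.6\tau\ge\tfrac12(1-\theta).
$$
Multiplying by $x_ju_j$ and summing over $J$ gives $\frac d{dt}f(x(t))\le-V/2$.

3. Let $\bar x$ be the point of the absorption. By Lemma 2.3, the new function satisfies $\nabla f(\bar x)\ge0$ and $\bar x^T\nabla f(\bar x)=\bar V$. By (2.6) it can decrease by at most $\bar V$. Step 4 is executed only with $V>\bar V/2$, so each execution decreases $f$ by at least $\alpha\bar V/4$. Step 1 never increases $f$. $\square$

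**Lemma 3.2.** *Algorithm 3.1 stops after at most $T$ absorptions and at most $4T/\alpha$ executions of Step 4. Every absorption has $d_j>0$ and $|\ln d_j|\le3\tau$. Throughout the computation,*

$$
e^{-h}A^+\le B\le e^hA^+,\qquad e^{-h}c\le\tilde c\le e^hc,\qquad \frac h2\le h_i\le2h,\qquad|a_i|\le\frac\varepsilon{100}, \tag{3.3}
$$

$$
e^{-4T}\le x_j\le e^T,\qquad y_i\le e^{5T}. \tag{3.4}
$$

The proof is an induction on the number of absorptions and is given in the appendix. We can now prove the main result.

**Theorem 3.1.** *Let $A$ and $b$ be arbitrary, let $c,w,x^0>0$ with $Ax^0\le b$, and let $\Lambda$ satisfy (2.3). In $O(N\varepsilon^{-2}\ln^4\Lambda)$ operations one can compute data $(A',b',c')$ and an exact KKT pair $(x,y')$ of these data, such that*

$$
|A'-A|\le\varepsilon|A|,\qquad|c'-c|\le\varepsilon c,\qquad-\varepsilon|b|\le b'-b\le\varepsilon(|A|x+|b|). \tag{3.5}
$$

*Proof.* Run Algorithm 3.1. At the end $u=v$, by Lemma 2.3. Let $I=\{i\mid y_i\ge\Lambda^{-3}\}$ and $\theta_i=z_i/y_i$. Denoting the rows of a matrix by a subscript, define

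$$
\begin{array}{llll}
A_i'=B_i-\theta_iA^-_i, & b_i'=A'_ix, & y_i'=y_i &\quad(i\in I),\\[2pt]
A_i'=A_i, & b_i'=\max\{b_i,A_ix\}, & y_i'=0&\quad(i\notin I),
\end{array}
$$

and $c'=\tilde c+\sum_{i\notin I}(y_iB_i-z_iA_i^-)^T$. The equation $u=v$ says that $c'+A'^Ty'=w/x$. The other KKT conditions hold by construction.

We next verify (3.5). Let $i\in I$. Then $|\ln y_i|\le5T$, so

$$
|\sigma_i|=|a_i+h_i\ln y_i|\le\frac{\varepsilon}{100}+10hT=0.11\varepsilon .
$$

Hence $|\theta_i-1|\le\varepsilon/5$. Since $A^+$ and $A^-$ have disjoint supports, this and (3.3) give the bound on $A'$. From $\theta_iq_i=p_i/(1+h_i)$ we obtain

$$
b_i'-b_i=(\theta_i-1)b_i^++\frac{h_i}{1+h_i}\,p_i .
$$

The last term lies between $0$ and $4h(|A|x+|b|)_i$, which gives the bounds on $b_i'$.

Let $i\notin I$. Then $\sigma_i\le a_i\le\varepsilon/100$. Therefore $(A^+x+b^-)_i\le e^hp_i\le(1+\varepsilon)q_i$, and $0\le b_i'-b_i\le\varepsilon q_i$, as required. Also $z_i\le2y_i$. So the rows outside $I$ contribute at most $2m\Lambda^{-3}\le\varepsilon/5$ to $|c_j'-\tilde c_j|$. Since $c_j\ge1$, the bound on $c'$ follows from (3.3).

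It remains to count operations. There are at most $4T/\alpha+1$ passes through Steps 1–4. Apart from the loop in Step 1, a pass costs $O(N)$. In that loop we keep a list of the columns with $\hat v_j>e^\tau\hat u_j$. A move then costs a constant times one plus the number of nonzeros in its column. The same holds for a refresh and its row.

Over the whole run, $\ln x_j$ is lowered by at most $4T$ in total, and it never exceeds $T$. So $x_j$ is raised at most $5T/\alpha$ times. Similarly, each of $\ln p_i$ and $\ln q_i$ decreases by at most $4T+3\tau T$ in total, and never exceeds its initial value by more than $T+h$. Each therefore increases by at most $6T$ in total. A refresh of row $i$ requires one of them to have increased by more than $\alpha$ since the values were last stored. So each row is refreshed at most $12T/\alpha$ times. The total cost is $O(NT/\alpha)=O(N\varepsilon^{-2}T^4)$. $\square$

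The next statement uses a monotonicity argument of the kind found in [15].

**Corollary 3.1.** *If each row of $A$ is nonnegative or nonpositive, an output as in Theorem 3.1 can also be computed in $O(\varepsilon^{-4}\ln^8\Lambda)$ rounds of the type described in Theorem 1.1.*

*Proof.* Replace Step 1 by sweeps. A sweep computes $u$ and $v$ and multiplies by $e^\alpha$ all $x_j$ with $v_j>e^\tau u_j$. Sweeps are repeated until no such $j$ exists. A sweep changes each $\sigma_i$ by at most $\alpha$, so the proofs of Lemmas 3.1 and 3.2 remain valid.

If $B_i\ne0$ then $q_i$ is constant, and if $A_i^-\ne0$ then $p_i$ is constant. Thus $u$ is nondecreasing and $v$ is nonincreasing in $x$. A coordinate raised in the last sweep of Step 1 was therefore raised in all its sweeps. By (3.4) there are at most $5T/\alpha$ of them. The total number of rounds is $O(T^2/\alpha^2)$. $\square$

We now remove the need for a starting point. We also arrange that the perturbation only relaxes the constraints.

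**Theorem 3.2.** *Let $A$ and $b$ be arbitrary, $c,w>0$ and $0<\omega\le1$. Let $K$ be the ratio of the largest to the smallest of the numbers $c_j,w_j$. In $O(N\varepsilon^{-2}\ln^4(NK/(\varepsilon\omega)))$ operations one can either prove that $Ax\le b$ has no solution in $[0,1]^n$, or compute data $(A',b',c')$ and a KKT pair $(x,y)$ of these data with*

$$
A-\varepsilon|A|\le A'\le A,\qquad |c'-c|\le\varepsilon c,\qquad b\le b'\le b+\varepsilon(|A|x+|b|+\omega|A|\mathbf 1).
$$

*Proof.* Put $\gamma=\varepsilon/5$, $\bar A=A-2\gamma|A|$, $\bar b=b+2\gamma|b|$ and $r=(\omega\bar A\mathbf 1-\bar b)^+$. Then $r\le|b|+\omega|A|\mathbf 1$. Introduce a variable $s$ with weight $w_1$ and cost $C=4(\mathbf 1^Tc+\mathbf 1^Tw)/\gamma$. Apply Theorem 3.1, with accuracy $\gamma$, to

$$
\bar Ax-sr\le\bar b,
$$

starting from $(x,s)=(\omega\mathbf 1,1)$. The number $\Lambda$ can be taken polynomial in $NK/(\varepsilon\omega)$. Denote the perturbed data by $A',r',\bar b',c',C'$. By (3.5),

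$$
A-4\gamma|A|\le A'\le A,\qquad \bar b'\ge b,\qquad 0\le r'\le(1+\gamma)r .
$$

Suppose that $A\xi\le b$ for some $\xi\in[0,1]^n$. Then $(\xi,0)$ satisfies the perturbed constraints, and (2.2) gives $C's\le2(\mathbf 1^Tc+\mathbf 1^Tw)$. Hence $s\le\gamma$. So if $s>\gamma$, no such $\xi$ exists.

If $s\le\gamma$, set $b'=\bar b'+sr'\ge b$. Then $(x,y)$ is a KKT pair of $(A',b',c')$, and

$$
b'-b\le2\gamma|b|+\gamma(|\bar A|x+\gamma r+|\bar b|)+\gamma(1+\gamma)r\le5\gamma(|A|x+|b|+\omega|A|\mathbf 1).\qquad\square
$$

## 4. Analytic Centers and Linear Programs

When $A$ is ill-conditioned, nearby polytopes can have very different centers, so it matters which one is chosen. We choose one whose entropy $\sum_j\ln x_j$ is at least nearly as large as that of any point consistent with the error bars. For $\beta>0$ let

$$
Q(\beta)=\{x\ge0\mid |Ax-b|\le\beta\},\qquad \rho(x)=|A|x+|b|+\beta+\omega|A|\mathbf 1 .
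$$

The entries of $\beta$ may be arbitrarily small at no extra cost.

**Theorem 4.1.** *Let $A$ and $b$ be arbitrary, $\beta>0$ and $0<\omega\le1$. In $O(N\varepsilon^{-2}\ln^4(N/(\varepsilon\omega)))$ operations one obtains one of the following outcomes.*

1. *A proof that $Q(\beta)$, and hence $P(A,b)$, has no point in $[0,1]^n$.*
2. *A point $x>0$ outside $[0,1]^n$ with $|Ax-b|\le\beta+\varepsilon\rho(x)$.*
3. *A point $x\in(0,1]^n$ with $|Ax-b|\le\beta+\varepsilon\rho(x)$, which is exactly the analytic center of a computed polytope $P(A',b')$. Here $|A'-A|\le\varepsilon|A|$, $|b'-b|\le\beta+\varepsilon\rho(x)$, and*
$$
\sum_j\xi_j/x_j\le(1+\varepsilon)n\quad\text{for all }\xi\in Q(\beta)\cap[0,1]^n. \tag{4.1}
$$

*Proof.* Put $\gamma=\varepsilon/6$. Apply Theorem 3.2, with accuracy $\gamma$, $c=\gamma\mathbf 1$ and $w=\mathbf 1$, to

$$
Ax\le b+\beta,\qquad -Ax\le-b+\beta. \tag{4.2}
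$$

Unless outcome 1 occurs, we obtain $x>0$ with $|Ax-b|\le\beta+2\gamma\rho(x)$. If $x\notin[0,1]^n$, this is outcome 2. Suppose that $x\le\mathbf 1$.

The perturbed constraints relax (4.2). So a positive multiplier on the first copy of row $i$ implies $A_ix\ge b_i+\beta_i$, and a positive multiplier on the second copy implies $A_ix\le b_i-\beta_i$. Thus at most one of the two is positive. Let $\tilde A_i$ and $y_i$ be the perturbed row and the multiplier of that copy, both negated if it is the second copy. If both multipliers vanish, let $\tilde A_i=A_i$ and $y_i=0$. Then

$$
x_j(\tilde A^Ty)_j=1-c_j'x_j,\qquad 0<c'_jx_j\le\gamma(1+\gamma).
$$

Obtain $A'$ by dividing column $j$ of $\tilde A$ by $1-c_j'x_j$, and set $b'=A'x$. By Lemma 2.1, $x$ is the analytic center of $P(A',b')$. Moreover $|A'-A|\le4\gamma|A|$, and so $|b'-b|\le\beta+6\gamma\rho(x)$. Finally, every $\xi\in Q(\beta)$ satisfies the relaxed constraints, and (2.2) gives (4.1). $\square$

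Outcomes 1 and 2 are finite substitutes for emptiness and unboundedness, in the spirit of the large-region tests of infeasible interior point methods [9]. Enlarging the box by a factor $M$, with the same additive term, amounts to rescaling the columns and replacing $\omega$ by $\omega/M$. For nonnegative data, neither the box nor $\omega$ is needed.

**Corollary 4.1.** *Let $A\ge0$ have no zero column, $b>0$ and $0<\delta\le1/2$. In $O(N\varepsilon^{-2}\ln^4(N/\varepsilon))$ operations one can either prove that $Q(\delta b)$ is empty, or compute $A'$, $b'$ and the exact analytic center $x$ of $P(A',b')$, where*

$$
|A'-A|\le\varepsilon A,\qquad|b'-b|\le(\delta+\varepsilon)b,\qquad \sum_j\xi_j/x_j\le(1+\varepsilon)n\ \ \text{for all }\xi\in Q(\delta b).
$$

*Suppose in addition that $Q(\delta b/2)\neq\emptyset$ and $\varepsilon\le\delta/4$. Then the maximizer $x^*$ of $\sum_j\ln x_j$ on $Q(\delta b)$ satisfies*

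$$
\frac1n\sum_{j=1}^n\frac{(x_j-x_j^*)^2}{x_jx_j^*}\le\frac{5\varepsilon}\delta . \tag{4.3}
$$

*Proof.* Scale the columns so that $\max_iA_{ij}/b_i=2$ for every $j$. Then $Q(\delta b)\subset[0,1]^n$. Take $\omega=1/(2n)$, so that $\omega A\mathbf 1\le b$. Apply Theorem 4.1 with $\beta=\delta b$ and accuracy $\gamma=\varepsilon/5$.

In outcomes 2 and 3 we have $Ax\le1.5b+\gamma(Ax+2.5b)$, and hence $Ax<2b$. This implies $x<\mathbf 1$, so outcome 2 cannot occur. It also implies $\rho(x)\le5b$. This proves the first assertion and shows that $|Ax-b|\le(\delta+\varepsilon)b$.

Now let $\xi\in Q(\delta b/2)$. The compact set $Q(\delta b)$ then has positive points, so $x^*$ exists. With $\lambda=2\varepsilon/\delta\le1/2$, the point $(1-\lambda)x+\lambda\xi$ lies in $Q(\delta b)$. First-order optimality of $x^*$ gives

$$
\sum_jx_j/x_j^*\le\frac n{1-\lambda}\le(1+2\lambda)n .
$$

Adding $\sum_jx_j^*/x_j\le(1+\varepsilon)n$ and subtracting $2n$ gives (4.3). $\square$

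*Proof of Theorem 1.1.* Apply Corollary 4.1 with both $\delta$ and the accuracy equal to $\varepsilon/2$, and note that $P(A,b)\subset Q(\delta b)$.

For the parallel bound, observe that $\omega\mathbf 1$ satisfies the first group of constraints in (4.2). So the vector $r$ in the proof of Theorem 3.2 vanishes on that group. Every row passed to Theorem 3.1 is therefore nonnegative or nonpositive, and Corollary 3.1 applies. $\square$

The next result concerns the problem studied in [3, 4, 12]. Its optimality conditions are also those of a Fisher market with Leontief utilities, budgets $w$ and supplies $b$.

**Corollary 4.2.** *Let $A\ge0$ have no zero column, $b>0$, $w>0$ and $K=\max_jw_j/\min_jw_j$. In $O(N\varepsilon^{-2}\ln^4(NK/\varepsilon))$ operations one can compute a matrix $A'$ with $|A'-A|\le\varepsilon A$, together with the exact solution and exact multipliers of $\max\{\sum_jw_j\ln x_j\mid A'x\le b\}$.*

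*Proof.* Scale so that $b=\mathbf 1$ and $\max_iA_{ij}=1$ for every $j$. Apply Theorem 3.1 with accuracy $\gamma=\varepsilon/20$, $x^0=\mathbf 1/n$ and $c=\gamma w$. By (3.5), $Ax\le1.1\cdot\mathbf 1$. Hence $x_j\le1.1$, $|b'_i-1|\le3\gamma$ and $c_j'x_j\le1.2\gamma w_j$.

Divide column $j$ of $A'$ by $1-c_j'x_j/w_j$, and change $b'$ so that the slacks $b'-A'x$ are preserved. Now $x(A'^Ty')=w$, $|A'-A|\le4\gamma A$ and $|b_i'-1|\le6\gamma$. Finally divide row $i$ by $b_i'$ and multiply $y'_i$ by $b_i'$. $\square$

We end with linear programming.

**Theorem 4.2.** *Consider $\min\{c^Tx\mid Ax\le b,\ x\ge0\}$, where the data have arbitrary signs, $\|c\|_\infty=1$, and the rows of $Ax\le b$ include $x\le\mathbf 1$. Let $0<\omega\le1$. In $O(N\varepsilon^{-2}\ln^4(N/(\varepsilon\omega)))$ operations one can either prove infeasibility, or compute an exactly optimal primal-dual pair $(\bar x,y)$ of a linear program of the same form, whose data satisfy*

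$$
|A'-A|\le\varepsilon|A|,\qquad|b'-b|\le\varepsilon(|A|\bar x+|b|+\omega|A|\mathbf 1),\qquad|c'-c|\le\varepsilon(|c|+\omega\mathbf 1).
$$

*Proof.* Put $\gamma=\varepsilon/10$ and $\mu=(\gamma\omega)^2$. Add variables $t_j$ and rows $-x_j-4t_j\le-4$. Give $x_j$ the cost $c_j^++\omega$, give $t_j$ the cost $4(c_j^-+\omega)$, and give every variable the weight $\mu$. Apply Theorem 3.2 with accuracy $\gamma$. If $\xi$ is feasible for the linear program, then $(\xi,\mathbf 1)$ is feasible for the enlarged system and lies in the unit box. So a report of infeasibility is correct.

Otherwise we obtain a KKT pair. Let $A'$, $\tilde b$ and $y$ be the perturbed data and the multipliers of the original rows. The perturbed bounds give $x_j\le(1+2\gamma)/(1-2\gamma)\le1.1$. The new rows give $(1+2\gamma)(x_j+4t_j)\ge4-9\gamma$. Hence $t_j\ge1/2$.

The $j$-th new row has perturbed coefficients $-\kappa_j$ and $-4\kappa_j'$, with $\kappa_j,\kappa_j'\in[1,1+\gamma]$. Let $\lambda_j$ be its multiplier. The stationarity equation for $t_j$ gives

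$$
|\kappa_j\lambda_j-(c_j^-+\omega)|\le3\gamma(c_j^-+\omega)+\mu .
$$

Let $c_j''$ be the perturbed cost of $x_j$ minus $\kappa_j\lambda_j$. Then

$$
c_j''+(A'^Ty)_j=\mu/x_j,\qquad|c_j''-c_j|\le3\gamma|c_j|+4\gamma\omega+\mu .
$$

If $x_j\ge\gamma\omega$, set $\bar x_j=x_j$ and $c_j'=c_j''-\mu/x_j$. In this case $\mu/x_j\le\gamma\omega$. If $x_j<\gamma\omega$, set $\bar x_j=0$ and $c_j'=c_j''$. Finally set $b'=\tilde b-A'(x-\bar x)$, which preserves the slacks. We obtain

$$
A'\bar x\le b',\qquad y(b'-A'\bar x)=0,\qquad c'+A'^Ty\ge0,\qquad\bar x(c'+A'^Ty)=0,
$$

so the pair is optimal. The bound on $c'$ follows from the estimates above. The bound on $b'$ follows from Theorem 3.2 and $0\le x-\bar x\le\gamma\omega\mathbf 1$. $\square$

## 5. Conclusions

For nonnegative data known to a fixed relative accuracy, ill-conditioning has no effect on our bound for computing an analytic center. Every optimality condition can be met, within the accuracy of the data, in nearly linear time. The same method handles signed systems and linear programs in a box.

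The results have three limitations. First, the cost grows like $\varepsilon^{-2}$, so interior point methods remain preferable at high accuracy. Second, for signed matrices the change in $b$ is bounded in terms of $|A|x$, which can be much larger than $|b|$ when there is cancellation. We do not know whether a purely relative change in $b$ can be achieved at the same cost. Third, the analysis counts exact real operations. The constants have not been optimized, and we make no claim about practical speed.

## Appendix A. Proof of Lemma 3.2

*Proof.* Put

$$
S=\tilde c^Tx+\sum_i\varphi_i,\qquad F=f+\sum_jw_j\ln(4w_j).
$$

Since $w_j\ln x_j\le x_j/4+w_j\ln(4w_j)$, we have $F\ge S/2$ whenever all $\tilde c_j\ge1/2$.

We prove by induction on $k\le T$ that, immediately after the $k$-th absorption,

$$
\begin{gathered}
e^{-3\tau k}A^+\le B\le e^{3\tau k}A^+,\qquad e^{-3\tau k}c\le\tilde c\le e^{3\tau k}c,\\
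|h_i-h|\le4\tau k,\qquad|a_i|\le21\tau Tk,\qquad F\le\Big(1+\frac{0.2}T\Big)^k\frac{\Lambda^3}2 .
\end{gathered} \tag{A.1}
$$

Here $k=0$ refers to the start. At the start $y_i\le1$ and $\varphi_i\le1$, so

$$
F\le n\Lambda+m+n\Lambda\ln(4\Lambda)\le\Lambda^2(1+\ln(4\Lambda))\le\Lambda^3/2 .
$$

The other statements for $k=0$ are trivial.

Suppose that (A.1) holds for $0,\dots,k$. By (3.1) it implies (3.3), so Lemma 3.1 applies up to the next absorption. During this time $F$ does not increase. Hence

$$
S\le2\Lambda^3,\qquad x_j\le4\Lambda^3\le e^T. \tag{A.2}
$$

In particular, each execution of Step 1 is finite.

Step 4 is not executed before the first absorption. By Lemma 3.1, it is therefore executed at most $4k/\alpha$ times before absorption $k+1$. Thus $x_j\ge e^{-4T}$, and $q_i\ge e^{-4T}$ by (2.4). If $y_i\ge1$, then $\sigma_i\ge a_i\ge-\varepsilon/100$. In that case (2.5), (A.2) and (3.2) give

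$$
y_i\le2z_i=\frac{2\varphi_i}{h_iq_i}\le\frac{8\Lambda^3}h\,e^{4T}\le e^{5T}.
$$

This proves (3.4) up to the next absorption.

Suppose that $k<T$ and that the algorithm has not stopped. By the preceding bounds it reaches absorption $k+1$. At that moment $e^{-2\tau}\le v_j/u_j\le e^{2\tau}$ for $j\notin J$, by Lemma 3.1 and the definition of $J$. Moreover,

$$
\sum_{i\notin I}B_{ij}y_i\le2\Lambda^{-2}\le0.04\,\tilde c_j .
$$

So (2.7) gives $|d_j-1|\le1.04(e^{2\tau}-1)$. Hence $d_j>0$ and $|\ln d_j|\le3\tau$. It follows that $|\sigma_i'-\sigma_i|\le3\tau$ and, by (2.8), that $|h_i'-h_i|\le4\tau$. For $i\in I$ we have $|\ln y_i|\le5T$, and therefore

$$
|a_i'-a_i|=|\sigma_i'-\sigma_i-(h_i'-h_i)\ln y_i|\le3\tau+20\tau T\le21\tau T .
$$

The absorption preserves $z_i$ and $q_i$. So it multiplies $\varphi_i=h_iz_iq_i$ by at most $1+8\tau/h=1+0.08/T$. It multiplies $\tilde c^Tx$ by at most $e^{3\tau}$. Thus $F$ increases by at most $0.1S/T\le0.2F/T$. This completes the induction.

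It remains to show that the algorithm stops no later than absorption $T$. At the first absorption,

$$
V\le x^Tu\le\tilde c^Tx+\sum_i\Big(1+\frac1{h_i}\Big)\varphi_i\le\frac{3S}h\le\frac{6\Lambda^3}h .
$$

The value of $V$ is at least halved from each absorption to the next. If absorption $T$ is reached, then $V<2\tau$ there, by (3.2). But every $j\in J$ contributes to $V$ at least

$$
(e^{2\tau}-1)x_jv_j\ge2\tau w_j\ge2\tau .
$$

Hence $J=\emptyset$ and the algorithm stops. $\square$
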